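# Learning Every Linear Second-Order Recurrent Neural Network through Randomly Biased Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear second-order recurrent neural networks (2-RNNs) extend weighted automata to sequences of vectors. Their spectral learning algorithm is known to succeed given $d^{l}$ noiseless examples, where $d$ is the input dimension and $l$ the sequence length. We show that a single random bias in the input distribution removes this curse of dimensionality for every network. If the inputs have a small random mean, drawn once for each time step, then any linear 2-RNN with $n$ hidden units can be learned on sequences of length $l$ from independent noisy examples in time $2^{O(l)}n^{O(\log l)}\mathrm{poly}(d,1/\varepsilon)$. No genericity, incoherence or conditioning assumption is placed on the network. The proof rests on a stability theorem for multilinear families of low rank matrices. Lower bounds show that the factor $2^{O(l)}$ is unavoidable and that, for statistical query algorithms, the bias is necessary.

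## 1 Introduction

Weighted finite automata (WFAs) are among the few models of sequential data for which learning comes with guarantees. Rabusseau, Li and Precup [18] observed that WFAs coincide with linear 2-RNNs on one-hot inputs, and used this to carry spectral learning over to continuous inputs. Their method first estimates Hankel tensors $\mathcal H^{(l)}$, which describe the target on sequences of length $l$. It then extracts a network by linear algebra.

The first step is the bottleneck. A Hankel tensor has $d^l$ entries per output, and the guarantee of [18] requires that many noiseless examples. Yet its tensor train (TT) rank is at most $n$, so it has only about $ldn^2$ degrees of freedom. The authors left open how to handle noise, and how to turn the TT structure into better guarantees. The difficulty is that each example is a *rank one* measurement that the learner does not choose. Even if the $n^2$ relevant input directions at each time step were known, regression would still face $n^{2l}$ unknowns.

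We address both questions in the framework of smoothed analysis. The network is arbitrary. After it is fixed, a Gaussian vector $\mu_t$ is drawn once for each time step, and all examples have inputs $x_t\sim\mathcal N(\rho\mu_t,I_d)$. One may think of $\mu_t$ as a random positional embedding or a reference signal. The case $\rho=0$ is the input model of [18]. We show that *for any constant $\rho>0$, the exponent of $d$ drops from $\Theta(l)$ to a constant, while that of $n$ is only $O(\log l)$.*

**Summary of contributions.**

- We prove that a multilinear family of low rank matrices is *stably controlled by the restrictions in which at least half of its arguments are frozen at one random point* (Section 3).
- We derive a *noise tolerant learning algorithm for all linear 2-RNNs* (Section 4). It applies equally to arbitrary tensor trains. Its sample size is quadratic in $d$ for every $l$, and its only tuning parameter is the rank.
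- We give lower bounds that account for the dependence on $l$ and $\rho$ (Section 5).

We do not obtain a polynomial dependence on $n$ when $l$ grows.

**Related work.** The journal version [15] of [18] retains the requirement of $d^l$ examples. Recent bounds for partially observed bilinear systems likewise grow as $(d+1)^l$ in the history length [20, Theorem 5.3]. Guarantees for TT recovery are known under restricted isometry assumptions [17, 19], which are verified for dense measurements with $d^l$ entries each. Provable TT completion uses about $d^{l/2}$ entries of an incoherent, well conditioned tensor [4]. The guarantees of [14] for symmetric rank one measurements are information-theoretic. Learning is polynomial when the learner may choose its queries [2]. We know of no published algorithm that learns arbitrary tensor trains from independent real rank one measurements with exponents $o(l)$ in both $n$ and $d$.

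Randomly biased inputs were used to learn decision trees and DNF formulas in [13], and single-index models and juntas in [6]. We take the model from these works, together with the idea of proceeding from low order correlations to high order ones. Their arguments exploit sparsity or a small number of relevant directions, whereas we have only a rank constraint.

In algebraic complexity, shifts are known to concentrate rank on monomials of logarithmic support [1, 9]. These are exact statements. They do not control the size of coefficients, and give no saving when $l\le\log n$. For one argument and no error, our stability theorem reduces to the tangent space lemma of Flanders [8]. Exact structure theorems for multilinear families of matrices appear in [16].

*Complete proofs are in Appendix A.*

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and use $\|\cdot\|$ for the Euclidean or Frobenius norm. The letter $C$ denotes absolute constants. An operator on some modes of a tensor acts as the identity on the others. Running times count arithmetic operations, with the SVD of a matrix charged a cost polynomial in its size.

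**Tensors.** A tensor $\mathcal T$ of order $j$ has TT-rank at most $n$ if
$$\mathcal T_{i_1,\dots,i_j}=G_1[i_1]\cdots G_j[i_j]$$
for matrices $G_t[i]\in\mathbb R^{r_{t-1}\times r_t}$ with $r_0=r_j=1$ and all $r_t\le n$.

Given such a decomposition, a *fragment* on the consecutive modes $a,\dots,b$ is one of the at most $n^2$ tensors
$$(i_a,\dots,i_b)\mapsto\big(G_a[i_a]\cdots G_b[i_b]\big)_{\alpha,\beta}.$$
Let $F_{a,b}$ be their span. Projecting modes $a,\dots,b$ onto $F_{a,b}$ leaves $\mathcal T$ unchanged, and $F_{a,b}\subseteq F_{a,b-1}\otimes\mathbb R^{d_b}$.

The TT-SVD algorithm [12] maps a tensor $\mathcal Z$ of order $j$ to a tensor $\mathrm{round}_n(\mathcal Z)$ of TT-rank at most $n$, with error at most $\sqrt{j-1}$ times the optimum. Consequently,
$$\|\mathrm{round}_n(\mathcal Z)-\mathcal T\|\le j\,\|\mathcal Z-\mathcal T\|\quad\text{whenever $\mathcal T$ has TT-rank at most $n$.}\tag{1}$$
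If $\mathcal Z$ is given in TT format, the cost is polynomial in the size of that representation.

**Second-order RNNs.** A linear 2-RNN with $n$ hidden units consists of $\alpha\in\mathbb R^n$, matrices $A_1,\dots,A_d\in\mathbb R^{n\times n}$ and $\Omega\in\mathbb R^{p\times n}$. With $A(x)=\sum_i x_iA_i$, it computes
$$f(x_1,\dots,x_l)^\top=\alpha^\top A(x_1)\cdots A(x_l)\,\Omega^\top .$$
On sequences of length $l$ this function is multilinear. Its coefficient tensor is the Hankel tensor $\mathcal H^{(l)}\in(\mathbb R^d)^{\otimes l}\otimes\mathbb R^p$, which has TT-rank at most $n$.

**Biased inputs.** Fix $\rho\in(0,1]$. Let $\mu_1,\mu_2,\dots$ be independent $\mathcal N(0,I_d)$ vectors, independent of the target. The learner knows $\rho$ and $\mu$. Given $\mu$, the examples $((x_1,\dots,x_l),y)$ are i.i.d. We call them *$\rho$-biased* if $x_1,\dots,x_l$ are independent and
$$\mathbb E[x_tx_t^\top]=\Lambda_t:=I_d+\rho^2\mu_t\mu_t^\top,\qquad \mathbb E\langle v,x_t\rangle^4\le3\,(v^\top\Lambda_tv)^2\ \text{ for all }v,\tag{2}$$
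$$\mathbb E[y\mid x]=f(x),\qquad \mathbb E\big[\|y-f(x)\|^2\mid x\big]\le\sigma^2 .$$
Condition (2) holds for $x_t=\rho\mu_t+g_t$, where $g_t$ is standard Gaussian or uniform on $\{\pm1\}^d$. It also holds for the centered inputs $x_t\sim\mathcal N(0,\Lambda_t)$. The law of the noise may depend on the input.

## 3 A Stability Theorem for Multilinear Families of Low Rank Matrices

Let $W(x_1,\dots,x_k)$ be a matrix depending multilinearly on $k$ vectors of arbitrary dimensions. We also view $W$ as a tensor of order $k+2$. Let $\mu_1,\dots,\mu_k$ be independent standard Gaussian vectors. For $B\subseteq[k]$, let $W_B$ be the tensor of order $|B|+2$ obtained by setting $x_t=\mu_t$ for all $t\notin B$.

**Theorem 1.** *Suppose that $\operatorname{rank}W(x)\le n$ for every $x$. Fix $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mu$, all orthogonal projections $Q,Q'$ such that*
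$$\|QW_B\|\le\eta\quad\text{and}\quad\|W_BQ'\|\le\eta\qquad\text{for all }|B|\le k/2\tag{3}$$
*also satisfy*
$$\|QWQ'\|\le 2^{21}\,324^k\,(n/\delta)^6\,\eta .$$

The bound involves neither the ambient dimensions nor any singular value of $W$. It also holds for all $Q,Q'$ simultaneously. This matters because our algorithm has only one $\mu$, and everything it computes depends on it.

The threshold $k/2$ cannot be lowered. For even $k$, consider the rank one family
$$W(x)=(x_1\otimes\cdots\otimes x_{k/2})(x_{k/2+1}\otimes\cdots\otimes x_k)^\top.$$
Let $Q,Q'$ project each tensor factor onto $\mu_t^\perp$. Each of them annihilates every $W_B$ with $|B|<k/2$, although $QWQ'\ne0$.

The proof draws many copies $\mu^1,\mu^2,\dots$ of $\mu$ whose $t$-th components all lie in one random plane. Any two copies span these planes. A common point $a$ therefore expands into hybrids of $\mu^i$ and $\mu^j$, and each hybrid agrees with one of the two copies in at least half of its arguments. If the theorem failed, the offending projections would make $Q_iW(a)Q_j'$ small for $i\ne j$ and often large for $i=j$. This would force the rank of $W(a)$ above $n$.

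## 4 Spectral Learning from Biased Inputs

### 4.1 Recovering Hankel Tensors from Their Contractions

Fix $l$, and write $\mathcal H=\mathcal H^{(l)}$ and $m=l+1$. The mode sizes are $d_1=\dots=d_l=d$ and $d_m=p$. The learner draws one more vector $\mu_m\sim\mathcal N(0,I_p)$. For nonempty $S\subseteq[m]$, let $\mathcal H_S$ be $\mathcal H$ with each mode $t\notin S$ contracted with $\mu_t$. Every $\mathcal H_S$ has TT-rank at most $n$.

For an example $(x,y)$, put $z_t=\Lambda_t^{-1}x_t$ for $t\le l$, and $z_m=y$. Then $\mathbb E[z_1\otimes\cdots\otimes z_m]=\mathcal H$, so
$$\prod_{t\notin S}\langle\mu_t,z_t\rangle\ \bigotimes_{t\in S}z_t\tag{4}$$
is an unbiased estimate of $\mathcal H_S$. Because of the bias, $\mathbb E\langle\mu_t,z_t\rangle^2\le\rho^{-2}$ for $t\le l$. For isotropic inputs this quantity would be about $d$. We can thus cheaply estimate the projection of $\mathcal H_S$ on any known subspace of small dimension. It remains to find such a subspace that nearly contains $\mathcal H_S$.

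We build it from the estimates $\hat{\mathcal H}_{S'}$ for smaller sets. Let $I=\{t_1<\dots<t_w\}$, and let $J$ lie entirely before or entirely after $I$. Consider the tensor trains
$$\hat{\mathcal H}_{I\cup B},\qquad B\subseteq J,\quad |B|\le|J|/2 .$$
Let $X_c$ be the span of all their fragments on $t_1,\dots,t_c$. Let $Y_c$ be the span of all their fragments on $t_{c+1},\dots,t_w$. With $X_0=Y_w=\mathbb R$, define
$$V(I,J)=\sum_{c=1}^{w}X_{c-1}\otimes\mathbb R^{d_{t_c}}\otimes Y_c .\tag{5}$$
This has the shape of a tangent space to the TT manifold [11], except that it splices fragments of different tensors.

> **Algorithm 1: Hankel tensor recovery by splicing**
>
> **Input:** $N$ examples of length $l$, the bias $(\rho,\mu)$ and the rank $n$.
>
> 1. Draw $\mu_m$. Split the examples into $m$ batches of size $\lfloor N/m\rfloor$.
> 2. For $j=1,\dots,m$ and each $S\subseteq[m]$ of size $j$:
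>    - If $j=1$, let $V_S$ be the whole space. Otherwise let $I$ be the first $\lceil j/2\rceil$ elements of $S$, let $J=S\setminus I$, and set $V_S=V(I,J)\otimes V(J,I)$.
>    - Let $\mathcal M_S$ be the average of (4) over batch $j$.
>    - Set $\hat{\mathcal H}_S=\mathrm{round}_n(\Pi_S\mathcal M_S)$, where $\Pi_S$ projects orthogonally onto $V_S$.
> 3. Let $\Lambda=\Lambda_1\otimes\cdots\otimes\Lambda_l\otimes I_p$. With each $\mu_t$ placed in mode $t$, form
> $$\mathcal Z=\Lambda^{-1/2}\sum_{S\ni m}\rho^{2(m-|S|)}\,\hat{\mathcal H}_S\otimes\bigotimes_{t\notin S}\mu_t .$$
> 4. Return $\hat{\mathcal H}=\Lambda^{-1/2}\,\mathrm{round}_n(\mathcal Z)$.

The tensor $\hat{\mathcal H}_{[m]}$ is already accurate in Frobenius norm. The last two steps also ensure accuracy under the training distribution. We can now state our main result.

**Theorem 2.** *Let $f$ be computed by any linear 2-RNN with at most $n$ hidden units, and let $\delta\in(0,1/2]$. Given $N\ge l+1$ $\rho$-biased examples of length $l$, Algorithm 1 runs in time $N\,C^l\,\mathrm{poly}(n,d,p)$. It returns a tensor $\hat{\mathcal H}$ of TT-rank at most $n$, with associated multilinear function $\hat f$. With probability at least $1-\delta$ over $\mu$ and the examples,*
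$$\|\hat{\mathcal H}-\mathcal H^{(l)}\|^2\le\mathbb E_x\|\hat f(x)-f(x)\|^2\le\Big(\frac C{\rho^2}\Big)^{l}\Big(\frac n\delta\Big)^{C\log(l+1)}\,\frac{p\,(d+p)^2\,\big(\|\mathcal H^{(l)}\|^2+\sigma^2\big)}{N},$$
*where $x$ is a fresh input from the training distribution. The same holds with any tensor of TT-rank at most $n$ in place of $\mathcal H^{(l)}$.*

The exponent $\log l$ is the depth of the recursion. Each use of Theorem 1 multiplies the error by a polynomial in $n$, and $V_S$ is built from sets of size at most $4|S|/5$. Adding one mode at a time would give the bound $n^{O(l)}$.

For constant $\rho$ and $\delta$, the theorem has the following consequences.

- Since $\log n\,\log l\le\log n\,\log\log n+l$, the cost is at most $2^{O(l)}n^{O(\log\log n)}$ times a fixed polynomial in the other parameters.
- For $l=O(\log d)$ and $n\le 2^{O(\log d/\log\log d)}$, the cost is polynomial in $d$. Least squares needs $d^l$ examples.
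- Among networks with $n$ hidden units, a target is determined by its Hankel tensors with $l\le2n-1$. These can all be estimated in time $2^{O(n)}$ times a fixed polynomial, in place of $d^{O(n)}$.

The theorem also covers some inputs that are identically distributed over time. Suppose each $x_t$ is drawn independently from the mixture $\frac1l\sum_{k\le l}\mathcal N(\rho\mu_k,I_d)$. Draw a component index for each $x_t$ from its posterior, and keep the example if the indices are $1,\dots,l$ in order. This happens with probability $l^{-l}$, and the retained examples are $\rho$-biased. The Frobenius guarantee thus holds at an extra cost of $l^l$ in expected sample size.

### 4.2 Recovering the Network

Let $H\in\mathbb R^{d^L\times d^Lp}$ be the unfolding of $\mathcal H^{(2L)}$ whose rows are indexed by the first $L$ modes. As in [18], suppose that $H$ has rank $n$, and let $s$ be its $n$-th singular value.

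Run Algorithm 1 for $l\in\{L,2L,2L+1\}$; the same $\mu$ may be used for all three lengths. Let $\hat H=UDV^\top$ be the compact SVD of the estimate of $H$. Let $\hat H_i$ be the matrix of the same shape obtained from $\hat{\mathcal H}^{(2L+1)}$ by fixing index $L+1$ to $i$. Let $\hat H_-\in\mathbb R^{d^L\times p}$ and $\hat h\in\mathbb R^{d^Lp}$ be reshapings of $\hat{\mathcal H}^{(L)}$. The spectral formulas of [18] read
$$\hat\alpha^\top=\hat h^\top VD^{-1},\qquad\hat A_i=U^\top\hat H_iVD^{-1},\qquad\hat\Omega^\top=U^\top\hat H_- .\tag{6}$$

**Corollary 3.** *Let $R$ bound the norms of the three Hankel tensors, and let $0<\varepsilon\le s/4$. With*
$$(C/\rho^2)^{2L+1}(n/\delta)^{C\log(L+1)}\,p\,(d+p)^2(R^2+\sigma^2)/\varepsilon^2$$
*examples of each length, the following holds with probability at least $1-\delta$. Each of $\hat\alpha$, $(\hat A_i)_i$ and $\hat\Omega$ is within $\max(1,6R/s^2)\,\varepsilon$ of the corresponding parameter of one linear 2-RNN that computes $f$ on sequences of all lengths. The running time is the sample size times $C^L\,\mathrm{poly}(n,d,p)$.*

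Conditioning enters only in this last step, and with an exponent independent of $L$.

## 5 Lower Bounds

Take $p=1$ and $x_t\sim\mathcal N(\rho\mu_t,I_d)$, now allowing $\rho=0$. A *statistical query* (SQ) algorithm accesses the data by asking for $\mathbb E\,\phi(x,y)$, where $|\phi|\le1$. Each answer is correct up to a tolerance $\tau$. The algorithm knows $\mu$, and its success probability includes the draw of $\mu$.

**Theorem 4.** *Let $\rho\in[0,1]$.*

*(a) Suppose the noise is $\mathcal N(0,1)$. Any learner that achieves $\|\hat{\mathcal H}-\mathcal H^{(l)}\|<1/2$ with probability $3/4$, for every network with one hidden unit and $\|\mathcal H^{(l)}\|\le1$, needs at least $1.02^l/2$ examples.*

*(b) Suppose there is no noise, $6\le k\le d$ and $n\ge(l+1)2^k$. If an SQ algorithm with $q$ queries achieves $\|\hat{\mathcal H}-\mathcal H^{(l)}\|<1/2$ with probability $0.95$, for every network with $n$ hidden units and $\|\mathcal H^{(l)}\|\le4$, then*
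$$q/\tau^2\ge\tfrac1{30}\,\big(3\rho^4+3/k\big)^{-l/2}.$$

To compare with Theorem 2, take $d=k$, $l=2^k$ and $n=l(l+1)$. The upper bound is then $(C/\rho^2)^l$. For $\rho^4\ge1/k$, part (b) gives $(\sqrt6\,\rho^2)^{-l}/30$, which has the same power of $\rho$. For $\rho=0$ it gives $(\log l)^{\Omega(l)}$. Hence no SQ algorithm attains the bound $2^{O(l)}n^{O(\log l)}\mathrm{poly}(d)$ on standard Gaussian inputs.

For unbiased sign inputs the gap is larger. The functions $\prod_t(x_t)_{i_t}$ are $d^l$ orthogonal parities of TT-rank one, so their SQ cost is $d^{\Omega(l)}$ [3].

## 6 Conclusion and Future Directions

One random bias suffices to learn every linear 2-RNN from independent noisy examples, at a cost polynomial in the input dimension and nearly polynomial in the number of hidden units. The remaining exponential factor has a base independent of both.

The main open question is whether $n^{O(\log l)}$ can be replaced by $\mathrm{poly}(n)$. Our analysis allows the worst loss at every level of the recursion, and we know of no target for which these losses accumulate. It is also open whether an exponent $o(l)$ in $n$ is possible for standard Gaussian inputs when $l$ is a large constant. Finally, our constants are large and we have not run experiments, so the practical value of splicing remains to be tested.

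## References

[1] M. Agrawal, C. Saha, N. Saxena. Quasi-polynomial hitting-set for set-depth-Δ formulas. STOC, 2013.

[2] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. J. ACM, 2000.

[3] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.

[4] J.-F. Cai, J. Li, D. Xia. Provable tensor-train format tensor completion by Riemannian optimization. arXiv:2108.12163.

[5] S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS, 2022.

[6] E. Cornacchia, D. Mikulincer, E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.

[7] F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer, 2013.

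[8] H. Flanders. On spaces of linear transformations with bounded rank. J. London Math. Soc., 1962.

[9] M. Forbes, R. Saptharishi, A. Shpilka. Hitting sets for multilinear read-once algebraic branching programs, in any order. STOC, 2014.

[10] *NIST Digital Library of Mathematical Functions*, §§18.10 and 18.17.

[11] S. Holtz, T. Rohwedder, R. Schneider. On manifolds of tensors of fixed TT-rank. Numer. Math., 2012.

[12] I. Oseledets. Tensor-train decomposition. SIAM J. Sci. Comput., 2011.

[13] A. Kalai, A. Samorodnitsky, S.-H. Teng. Learning and smoothed analysis. FOCS, 2009.

[14] E. Kızıldağ. Information-theoretic guarantees for recovering low-rank tensors from symmetric rank-one measurements. arXiv:2502.05134.

[15] T. Li, D. Precup, G. Rabusseau. Connecting weighted automata, tensor networks and recurrent neural networks through spectral learning. arXiv:2010.10029.

[16] G. Moshkovitz, D. Zhu. Schur complements for tensors and multilinear commutative rank. arXiv:2603.11038.

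[17] Z. Qin, M. Wakin, Z. Zhu. Guaranteed nonconvex factorization approach for tensor train recovery. arXiv:2401.02592.

[18] G. Rabusseau, T. Li, D. Precup. Connecting weighted automata and recurrent neural networks through spectral learning. AISTATS, 2019. arXiv:1807.01406.

[19] H. Rauhut, R. Schneider, Ž. Stojanac. Low rank tensor recovery via iterative hard thresholding. Linear Algebra Appl., 2017.

[20] Y. Sattar, Y. Jedra, R. Strässer, F. Allgöwer, M. Fazel, S. Dean. Learning and control beyond linearity: towards a non-asymptotic theory for bilinear systems. arXiv:2609.22338.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

We use two elementary bounds. For a uniform angle $\theta$, a standard normal $g$ and any $c\in\mathbb R$,
$$\mathbb E|\sin\theta|^{-1/2}\le2,\qquad\mathbb E|g+c|^{-1/2}\le1+4/\sqrt{2\pi}<3 .\tag{7}$$
The first follows from $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$. The second follows by bounding the density on $\{|g+c|\le1\}$.

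**Lemma 5.** *Let $F(g_1,\dots,g_k)$ take values in a Euclidean space and be affine in each vector $g_t$. Let $F^{\rm top}\neq0$ be the coefficient tensor of the terms involving all $k$ vectors. For independent standard Gaussian $g_t$,*
$$\mathbb E\|F\|^{-1/2}\le3^k\|F^{\rm top}\|^{-1/2}.$$

*Proof.* Let $k=1$ and $F=F_0+Mg$, where $M$ has nonzero singular values $s_i$. After rotating $g$, we have $\|F\|^2\ge\sum_is_i^2(g_i+c_i)^2$ for some constants $c_i$. Convexity of $u\mapsto u^{-1/4}$ gives
$$\|F\|^{-1/2}\le\|M\|^{-1/2}\sum_i\frac{s_i^2}{\|M\|^2}\,|g_i+c_i|^{-1/2},$$
and (7) proves the claim.

In general, integrate over $g_1$ first. The matrix $M$ is affine in each of $g_2,\dots,g_k$, with top coefficient tensor $F^{\rm top}$. Induction finishes the proof. ∎

*Proof of Theorem 1.* By scaling, take $\eta=1$. Put $K=2^{21}324^k(n/\delta)^6$. Call $\mu$ *bad* if some pair satisfying (3) has $\|QWQ'\|>K$. Suppose that $\mu$ is bad with probability greater than $\delta$.

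Choose such a pair $Q(\mu),Q'(\mu)$ for each bad $\mu$. The conditions are semialgebraic, so the choice can be made measurable. For all other $\mu$, set both projections to zero. Then (3) holds for every $\mu$.

*Step 1: coplanar copies of $\mu$.* Let $M=\lceil4(n+1)/\delta\rceil\le9n/\delta$. For $t\in[k]$ and $i\in[M]$, draw standard Gaussian vectors $a_t,b_t$ and uniform angles $\theta_{it}$, all independent. Set
$$\mu^i_t=\cos\theta_{it}\,a_t+\sin\theta_{it}\,b_t,\qquad\nu^i_t=-\sin\theta_{it}\,a_t+\cos\theta_{it}\,b_t .$$
For each fixed $i$, the vectors $(\mu_t^i,\nu_t^i)_t$ are independent standard Gaussians, independent of all the angles.

Write $Q_i=Q(\mu^i)$ and $Q_i'=Q'(\mu^i)$. For $i\neq j$ and $\Delta_t=\theta_{jt}-\theta_{it}$, we have
$$a_t=\cos\theta_{it}\,\mu_t^i-\sin\theta_{it}\,\nu_t^i,\tag{8}$$
$$a_t=\frac{\sin\theta_{jt}\,\mu^i_t-\sin\theta_{it}\,\mu^j_t}{\sin\Delta_t},\tag{9}$$
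$$\mu_t^j=\cos\Delta_t\,\mu_t^i+\sin\Delta_t\,\nu_t^i .\tag{10}$$

*Step 2: many diagonal blocks are large.* Condition on the angles and on a bad $\mu^i$. By (8), $Q_iW(a)Q_i'$ is affine in each $\nu_t^i$. Its top coefficient tensor has norm
$$\|Q_iWQ_i'\|\prod_t|\sin\theta_{it}|\ \ge\ K\prod_t|\sin\theta_{it}| .$$
Applying Lemma 5 and then averaging over the angles with (7) gives
$$\mathbb E\big[\|Q_iW(a)Q_i'\|^{-1/2}\ \big|\ \mu^i\text{ bad}\big]\le6^kK^{-1/2}.$$

Put $\beta=K/(4\cdot36^k)$, and call $i$ *large* if $\|Q_iW(a)Q_i'\|\ge\beta$. By Markov's inequality, $i$ is large with probability at least $1/2$ given that $\mu^i$ is bad. The number of large indices therefore has mean at least $\delta M/2$. Since it never exceeds $M$, with probability at least $\delta/4$ it is at least $\delta M/4\ge n+1$.

*Step 3: all off-diagonal blocks are small.* Fix $i\ne j$ and condition on the angles. For $B\subseteq[k]$, let $x^B$ agree with $\mu^j$ on $B$ and with $\mu^i$ outside $B$. By (9) and multilinearity,
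$$\|Q_iW(a)Q_j'\|\le\prod_t|\sin\Delta_t|^{-1}\sum_{B\subseteq[k]}\|Q_iW(x^B)Q_j'\| .$$

Suppose $|B|\le k/2$. Condition also on $\mu^i$, and substitute (10) for $t\in B$. Terms involving different sets of the vectors $\nu_t^i$ are orthogonal in $L^2$. With $W_{B'}$ formed at $\mu^i$, we obtain
$$\mathbb E\|Q_iW(x^B)\|^2=\sum_{B'\subseteq B}\ \prod_{t\in B'}\sin^2\Delta_t\prod_{t\in B\setminus B'}\cos^2\Delta_t\ \|Q_iW_{B'}\|^2\le1 .$$
The last inequality is (3), since the weights sum to one.

If $|B|>k/2$, exchange the roles of $i$ and $j$. The second half of (3) then gives $\mathbb E\|W(x^B)Q_j'\|^2\le1$.

Thus, given the angles, $\|Q_iW(a)Q_j'\|$ has mean at most $2^k\prod_t|\sin\Delta_t|^{-1}$. The $\Delta_t$ are independent uniform angles. By Jensen's inequality and (7),
$$\mathbb E\|Q_iW(a)Q_j'\|^{1/2}\le2^{k/2}2^k\le3^k .$$
Put $\gamma=9^k(8M^2/\delta)^2$. By Markov's inequality and a union bound, with probability at least $1-\delta/8$ we have $\|Q_iW(a)Q_j'\|\le\gamma$ for all $i\ne j$.

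*Step 4: the rank is too large.* Since $\delta/4>\delta/8$, some outcome satisfies the conclusions of both Steps 2 and 3. Fix such an outcome and choose $n+1$ large indices. For each of them, let $u_i,v_i$ be top left and right unit singular vectors of $Q_iW(a)Q_i'$. They lie in the ranges of $Q_i$ and $Q_i'$.

Each $Q_iW(a)Q_i'$ has rank at most $n$. Therefore
$$u_i^\top W(a)v_i\ge\beta/\sqrt n,\qquad|u_i^\top W(a)v_j|\le\gamma\quad(i\ne j).$$
Moreover,
$$4\cdot36^k\,n^{3/2}\gamma\le256\cdot9^4\cdot324^k\,n^{11/2}\delta^{-6}<K,$$
so $\beta/\sqrt n>n\gamma$. The $(n+1)\times(n+1)$ matrix $(u_i^\top W(a)v_j)$ is strictly diagonally dominant, hence invertible. This contradicts $\operatorname{rank}W(a)\le n$. ∎

### A.2 Proof of Theorem 2

We first relate the space (5) to the quantity bounded in Theorem 1. Let $Q_c$ project modes $t_1,\dots,t_c$ onto $X_c^\perp$. Let $Q_c'$ project modes $t_{c+1},\dots,t_w$ onto $Y_c^\perp$.

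**Lemma 6.** *Let $\Pi$ project the modes in $I$ onto $V(I,J)$. Every tensor $\mathcal T$ whose modes include $I$ satisfies*
$$\|\mathcal T-\Pi\mathcal T\|\le\sum_{c=1}^{w-1}\|Q_cQ_c'\mathcal T\| .$$

*Proof.* Let $P_c=\mathrm{Id}-Q_c$ and $P_0=\mathrm{Id}$. Since $X_c\subseteq X_{c-1}\otimes\mathbb R^{d_{t_c}}$, the difference $E_c=P_{c-1}-P_c$ is an orthogonal projection. It acts on modes $t_1,\dots,t_c$, has range in $X_{c-1}\otimes\mathbb R^{d_{t_c}}$, and satisfies $E_c=E_cQ_c$. Hence
$$\mathcal T=P_{w-1}\mathcal T+\sum_{c=1}^{w-1}E_c(\mathrm{Id}-Q_c')\mathcal T+\sum_{c=1}^{w-1}E_cQ_cQ_c'\mathcal T .$$
By (5), $\Pi$ fixes the first term and the first sum. The norm of the last sum is at most the stated bound. ∎

**Lemma 7.** *Under (2), every vector-valued multilinear function $F(x_1,\dots,x_l)$ satisfies $\mathbb E\|F\|^4\le3^l(\mathbb E\|F\|^2)^2$.*

*Proof.* For $l=1$, write $\|F\|^2=\sum_i\langle v_i,x_1\rangle^2$, and apply the triangle inequality in $L^2$ together with (2).

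In general, this gives $\mathbb E_{x_1}\|F\|^4\le3\|F'\|^4$, where $F'=(F(\Lambda_1^{1/2}e_i,x_2,\dots,x_l))_{i\le d}$. The function $F'$ is multilinear in the remaining inputs, and $\mathbb E\|F'\|^2=\mathbb E\|F\|^2$. Induction finishes the proof. ∎

*Proof of Theorem 2.* The only property of $\mathcal H$ that we use is that its TT-rank is at most $n$.

*Step 1: dimensions and running time.* Each $X_c$ and $Y_c$ in $V(I,J)$ is spanned by at most $2^{|J|}n^2$ fragments. Thus $V_S$ is spanned by at most
$$D_*=m^2\,4^m\,n^8\,(d+p)^2$$
explicit tensors of TT-rank at most $n$. Their inner products with each other, and with the rank one tensors (4), are computed by contracting cores. Solving the normal equations gives $\Pi_S\mathcal M_S$ in TT format, with rank at most $nD_*$.

There are fewer than $2^m$ sets $S$, and the tensor $\mathcal Z$ has TT-rank at most $2^ln$. The running time follows.

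*Step 2: statistical error.* Condition on $\mu$ and on the batches before batch $|S|$. This fixes $V_S$. Let $\Phi\in V_S$ have unit norm, and put $\Psi=\Phi\otimes\bigotimes_{t\notin S}\mu_t$.

The inner product of (4) with $\Phi$ equals $\langle G(x),y\rangle$, where $G(x)\in\mathbb R^p$ is the contraction of $\Psi$ with $z_1,\dots,z_l$. We have
$$\|\Lambda_t^{-1/2}\|_{\rm op}\le1,\qquad\|\Lambda_t^{-1/2}\mu_t\|\le1/\rho .\tag{11}$$
Therefore
$$\mathbb E\|G\|^2=\|\Lambda^{-1/2}\Psi\|^2\le\rho^{-2l}(1+\|\mu_m\|^2).$$
By Cauchy–Schwarz and Lemma 7,
$$\mathbb E\langle G,y\rangle^2\le\mathbb E\big[\|G\|^2(\|f\|^2+\sigma^2)\big]\le\big(3^l\,\mathbb E_x\|f\|^2+\sigma^2\big)\,\rho^{-2l}(1+\|\mu_m\|^2).$$

The average of $\mathbb E_x\|f\|^2=\langle\mathcal H,\Lambda\mathcal H\rangle$ over $\mu_1,\dots,\mu_l$ is $(1+\rho^2)^l\|\mathcal H\|^2$. Independently, $1+\|\mu_m\|^2$ has mean at most $2p$. Summing over an orthonormal basis of each $V_S$ gives
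$$\mathbb E\sum_S\|\Pi_S(\mathcal M_S-\mathcal H_S)\|^2\le\frac{2^{m+1}D_*\,p\,(6/\rho^2)^l\,(\|\mathcal H\|^2+\sigma^2)}{\lfloor N/m\rfloor}=:\frac{\delta\,\eta_1^2}2 .$$
We may assume $\eta_1>0$, since otherwise the labels and the output are zero. With probability at least $1-\delta/2$,
$$\|\Pi_S(\mathcal M_S-\mathcal H_S)\|\le\eta_1\quad\text{for all }S.\tag{12}$$

*Step 3: a good event for $\mu$.* For $2\le j\le m$, define the deterministic quantities
$$\delta_j=\frac{\delta}{2m^2}\Big(\frac{j}{em}\Big)^{j},\qquad K_j=2^{21}324^j(n/\delta_j)^6,\qquad\eta_j=j^2K_j\,\eta_{\lfloor4j/5\rfloor}.$$
The function $u\mapsto(em/u)^u$ increases on $(0,m]$, so $K_j$ and $\eta_j$ are nondecreasing.

Fix $S$ of size $j$. Let $I=\{t_1<\dots<t_w\}$ be either of its halves, let $J$ be the other, and fix $1\le c<w$. Condition on $(\mu_t)_{t\notin S}$.

Let $W(x_J)$ be $\mathcal H_S$ contracted with vectors $x_J$ on the modes in $J$. View it as a matrix with row modes $t_1,\dots,t_c$ and column modes $t_{c+1},\dots,t_w$. It arises from the unfolding of $\mathcal H$ after mode $t_c$ by contracting some row modes and some column modes with vectors. Its rank is therefore at most $n$.

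The family $W$ is independent of $(\mu_t)_{t\in J}$, and $W_B=\mathcal H_{I\cup B}$. Apply Theorem 1 to it, with $k=|J|$, threshold $\eta_{\lfloor4j/5\rfloor}$ and failure probability $\delta_j$.

There are at most $j\binom mj\le m(em/j)^j$ such applications for each $j$. With probability at least $1-\delta/2$, the conclusions of all of them hold. Assume this event and (12) from now on.

*Step 4: induction on $|S|$.* We claim that $\|\hat{\mathcal H}_S-\mathcal H_S\|\le\eta_{|S|}$ for all $S$. For singletons this is (12).

Let $|S|=j\ge2$, and let $I,J,c$ be as in Step 3. Since $|J|\ge\lfloor j/2\rfloor$,
$$\lceil|J|/2\rceil\ge\max\big(1,(j-1)/4\big)\ge j/5 .$$
Thus $|I\cup B|\le\lfloor4j/5\rfloor$ whenever $B\subseteq J$ and $|B|\le|J|/2$.

By construction, $Q_c$ and $Q_c'$ both annihilate $\hat{\mathcal H}_{I\cup B}$. The induction hypothesis gives
$$\|Q_c\mathcal H_{I\cup B}\|\le\eta_{\lfloor4j/5\rfloor},\qquad\|Q_c'\mathcal H_{I\cup B}\|\le\eta_{\lfloor4j/5\rfloor}.$$
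This is (3). Theorem 1 covers all projections, including these data dependent ones, so
$$\|Q_cQ_c'\mathcal H_S\|\le K_j\,\eta_{\lfloor4j/5\rfloor}.$$

The two halves of $S$ have $j-2$ cuts in total. Applying Lemma 6 to each half gives
$$\|\mathcal H_S-\Pi_S\mathcal H_S\|\le(j-2)K_j\,\eta_{\lfloor4j/5\rfloor}.$$
With (12) and (1), we conclude that
$$\|\hat{\mathcal H}_S-\mathcal H_S\|\le j\big(\eta_1+(j-2)K_j\eta_{\lfloor4j/5\rfloor}\big)\le\eta_j .$$

*Step 5: the total loss.* Put $j_0=m$ and $j_{i+1}=\lfloor4j_i/5\rfloor$. Then $\eta_m=\eta_1\prod_{i:\,j_i\ge2}j_i^2K_{j_i}$, and this product has $O(\log m)$ factors. Since $j_i\le(4/5)^im$,
$$\sum_ij_i\le5m,\qquad\sum_ij_i\ln\frac{em}{j_i}\le m\sum_{i\ge0}(4/5)^i\big(1+i\ln\tfrac54\big)\le10m .$$
Using $m^{O(\log m)}\le C^m$, we get
$$\eta_m\le C^m(n/\delta)^{C\log m}\,\eta_1 .\tag{13}$$

*Step 6: the output.* Expanding $\Lambda_t=I_d+\rho^2\mu_t\mu_t^\top$ gives
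$$\Lambda^{1/2}\mathcal H=\Lambda^{-1/2}\sum_{S\ni m}\rho^{2(m-|S|)}\,\mathcal H_S\otimes\bigotimes_{t\notin S}\mu_t .$$
By (11) and Step 4, $\|\mathcal Z-\Lambda^{1/2}\mathcal H\|\le2^l\eta_m$.

The operators $\Lambda^{\pm1/2}$ act mode by mode, so they preserve TT-rank. By (1),
$$\mathbb E_x\|\hat f(x)-f(x)\|^2=\|\Lambda^{1/2}(\hat{\mathcal H}-\mathcal H)\|^2\le(m\,2^l\eta_m)^2 .$$
The left side is at least $\|\hat{\mathcal H}-\mathcal H\|^2$, because $\Lambda\succeq\mathrm{Id}$. Substituting (13), the value of $\eta_1$ and $\lfloor N/m\rfloor\ge N/(2m)$ proves the theorem. ∎

### A.3 Proof of Corollary 3

By Theorem 2 and a union bound, all three estimates have Frobenius error at most $\varepsilon$ with probability at least $1-\delta$. The matrix $\hat H$ has rank at most $n$, and its $n$-th singular value is at least $s-\varepsilon$. Thus $D$ is $n\times n$.

Put $E=U^\top HV$. Then $\|E-D\|\le\varepsilon$. Both $D^{-1}$ and $E^{-1}$ have operator norm at most $2/s$, so $\|D^{-1}-E^{-1}\|_{\rm op}\le4\varepsilon/s^2$.

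For a word $u\in[d]^L$, let $A_u$ be the corresponding product of transition matrices. Let $P$ have rows $\alpha^\top A_u$, and let $P'$ have column blocks $A_u\Omega^\top$. The true counterparts of the matrices in (6) are
$$H=PP',\qquad H_i=PA_iP',\qquad h^\top=\alpha^\top P',\qquad H_-=P\,\Omega^\top .$$
With $G=U^\top P$ we have $E=GP'V$, so $G$ is invertible and
$$h^\top VE^{-1}=\alpha^\top G^{-1},\qquad U^\top H_iVE^{-1}=GA_iG^{-1},\qquad U^\top H_-=G\,\Omega^\top .$$
These are the parameters of the target in another basis, so they compute $f$.

The first two differ from the corresponding estimates in (6) by at most $2\varepsilon/s+4R\varepsilon/s^2\le6R\varepsilon/s^2$. The third differs by at most $\varepsilon$.

Finally, orthogonalizing the cores of $\hat{\mathcal H}^{(2L)}$ gives $U$ and $V$ in TT format [12]. Hence (6) can be evaluated in time $\mathrm{poly}(L,n,d,p)$. ∎

### A.4 Proof of Theorem 4

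**(a)** Compare the targets $0$ and $f(x)=\prod_t(x_t)_1$. Their Hankel tensors are at distance one, so a successful learner requires total variation distance at least $1/2$ between the two laws of the data.

The distance between $\mathcal N(a,1)$ and $\mathcal N(0,1)$ is at most $\min(1,|a|)\le|a|^{1/2}$. After averaging over $\mu$, the distance for $N$ examples is at most
$$N\,\mathbb E|f(x)|^{1/2}=N\Big((1+\rho^2)^{1/4}\,\frac{2^{1/4}\,\Gamma(3/4)}{\sqrt\pi}\Big)^l\le N\cdot1.02^{-l}.$$
This proves (a).

**(b)** We construct a random network whose outputs on two random inputs are nearly independent. The passage from such pairwise independence to an SQ bound is standard; see [5].

*The network.* Let $r=2^k$. Take symmetric $r\times r$ matrices $\Gamma_1,\dots,\Gamma_k$ that anticommute and square to the identity. One choice is $\Gamma_i=Z^{\otimes(i-1)}\otimes X\otimes I_2^{\otimes(k-i)}$, where $X,Z$ are the real Pauli matrices.

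Discard all input coordinates after the $k$-th, and put $\Gamma(x)=\sum_ix_i\Gamma_i$. Then $\Gamma(x)/\|x\|$ is orthogonal. For independent Haar orthogonal matrices $U_0,\dots,U_l$, define
$$f_U(x)=\sqrt r\,k^{-l/2}\,e_1^\top U_l\Gamma(x_l)\cdots U_1\Gamma(x_1)U_0e_1 .$$
A linear 2-RNN with $l+1$ blocks of $r$ units, passing from each block to the next, computes $f_U$ on length $l$ and zero on all other lengths.

The Hankel tensor satisfies $\|\mathcal H\|^2=r\,e_1^\top U_l\Theta U_l^\top e_1$, where $\Theta\succeq0$ has trace one and is independent of $U_l$. Hence $\mathbb E\|\mathcal H\|^2=1$ and $\mathbb E\|\mathcal H\|^4\le3$. The Paley–Zygmund and Markov inequalities give
$$\Pr\big(1/2\le\|\mathcal H\|\le4\big)\ge\tfrac3{16}-\tfrac3{256}>0.17 .\tag{14}$$

*Pairwise correlations.* Let $G_j$ be the Gegenbauer polynomials for $S^{r-1}$, normalized by $G_j(1)=1$. Let $\zeta$ be a coordinate of a uniform point on $S^{r-2}$. We use the classical product and Laplace formulas [10]:
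$$\mathbb E\,G_j\big(c\cos\theta+\zeta\sqrt{1-c^2}\,\sin\theta\big)=G_j(c)\,G_j(\cos\theta),$$
$$G_j(\cos\theta)=\mathbb E(\cos\theta+\mathrm i\,\zeta\sin\theta)^j .$$
Since $\mathbb E\zeta^2=1/(r-1)\le1/k$, the second implies $|G_j(\cos\theta)|\le(\cos^2\theta+1/k)^{1/2}$ for all $j\ge1$.

Fix inputs $x,x'$, and let $\theta_t$ be the angle between $x_t$ and $x_t'$. Let $u_t,u_t'$ be the normalized states after $U_t$ is applied, and put $c_t=\langle u_t,u_t'\rangle$. Then $c_0=1$, and the law of each pair $(u_t,u_t')$ is rotation invariant. By anticommutation,
$$\frac{\Gamma(x_t)\Gamma(x_t')}{\|x_t\|\,\|x_t'\|}=\cos\theta_t\,I_r+\sin\theta_t\,J_t$$
for an antisymmetric orthogonal matrix $J_t$.

The vector $J_tu'_{t-1}$ is a unit vector orthogonal to $u'_{t-1}$. So, given $c_{t-1}$, the variable $c_t$ is distributed as
$$c_{t-1}\cos\theta_t+\zeta\sqrt{1-c_{t-1}^2}\,\sin\theta_t .$$
The product formula yields $\mathbb E\,G_j(c_l)=\prod_tG_j(\cos\theta_t)$.

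Let $F,F'$ be functions on the sphere, with spherical harmonic components $F_j,F'_j$. The Funk–Hecke formula [7] gives
$$\mathrm{Cov}\big(F(u_l),F'(u_l')\big)=\sum_{j\ge1}\langle F_j,F_j'\rangle\,\mathbb E\,G_j(c_l).$$
Given $x$, the output $f_U(x)$ is a function of $u_l$. Therefore every query with $|\phi|\le1$ satisfies
$$\mathrm{Var}_U\,\mathbb E_x\phi(x,f_U(x))\le v(\mu):=\mathbb E_{x,x'}\prod_t(\cos^2\theta_t+1/k)^{1/2},$$
where $x,x'$ are independent given $\mu$.

After averaging over $\mu$, the pairs $(x_t,x_t')$ are independent across $t$. Each is Gaussian, with correlation $\kappa=\rho^2/(1+\rho^2)\le1/2$. Bound $\cos^2\theta_t$ by the squared ratio of the components of $x_t'$ parallel and orthogonal to $x_t$. Since $\mathbb E[1/\chi^2_{k-1}]=1/(k-3)$,
$$\mathbb E\cos^2\theta_t\le\frac{\kappa^2k+1-\kappa^2}{(1-\kappa^2)(k-3)}\le3\rho^4+\frac2k .$$
By Jensen's inequality, $\mathbb E\,v(\mu)\le\bar v:=(3\rho^4+3/k)^{l/2}$.

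*The oracle.* Answer each query with $\mathbb E_U\mathbb E_x\phi(x,f_U(x))$ whenever this is within the tolerance. Compare with the reference run in which these averages are always returned. The reference run is independent of $U$. By Chebyshev's inequality, the two runs differ with probability at most $q\bar v/\tau^2$.

The tensors $\mathcal H$ and $-\mathcal H$ have the same law. When $\|\mathcal H\|\ge1/2$, no output is at distance less than $1/2$ from both. By (14), the reference run fails on a target with $\|\mathcal H\|\le4$ with probability at least $0.085$. Hence $0.05\ge0.085-q\bar v/\tau^2$, which gives $q/\tau^2\ge1/(30\bar v)$. ∎
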